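# Peeling the $k$-nearest neighbor restricted Delaunay complex of a lower-dimensional support: sharp thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

We sample $n$ points on a closed $m$-dimensional submanifold of $\mathbb R^d$, $m<d$, with a density bounded away from zero and infinity. Aaron proposed to recognize such a support by peeling the $k$-nearest neighbor restricted Delaunay complex and checking that nothing remains. We determine how far this rule can be taken. If $d\ge m(m+3)/2$, one peeling eventually suffices for every $C^2$ support and all $k\le cn$, with $c$ depending on the distribution. In every smaller dimension, and for every sequence $k_n\to\infty$, there is a $C^2$ sphere on which the number of peelings is almost surely unbounded. In these dimensions, the number of peelings is bounded on every $C^\infty$ support when $k\le n^{\gamma-\varepsilon}$, and is at least of order $\ln n$ on a suitable $C^\infty$ sphere when $k\ge n^{\gamma+\varepsilon}$. The exponent $\gamma\in[1/3,1/2)$ is given by an extremal problem on symmetric matrices. It equals $1/3$ exactly when $m$ is even and the codimension is at most one plus the Hurwitz–Radon number of $m/2$. We also find the sharp exponent for the Hölder classes between $C^2$ and $C^4$.

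**key words:** Delaunay complex, Nearest neighbors, Intrinsic dimension, Peeling, Hurwitz–Radon number.

## 1 Introduction, notations and hypotheses

### 1.1 Introduction

Let $X=\{X_1,\dots,X_n\}$ be a random sample in $\mathbb R^d$ with support $S$, and let $D(X)$ be its Delaunay complex. Aaron [1] estimates $S$ by the subcomplex $D_k(X)$ of simplices whose edges all belong to the $k$-nearest neighbor graph. She also introduces a peeling operation.

**Definition 1.** For a simplicial complex $K$ in $\mathbb R^d$, let $P(K)$ consist of the simplices that do not meet the boundary of $K$ in $\mathbb R^d$. The number of peelings is
$$N_k=\min\{j\ge1:\ P^{(j)}(D_k(X))=\emptyset\}.$$

The results of [1] concern full-dimensional supports and $k$ of order $\ln n$. The complex is then solid away from the boundary of $S$, and it survives many peelings. Section 4 of [1] therefore proposes $N_k=1$ as a sign that $S$ has dimension less than $d$, and Section 5 asks for a theory of such supports. To obtain a test of dimension one needs the converse: a lower-dimensional support should give $N_k=1$, or at least a bounded $N_k$. This converse is our subject.

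The closest result that we know is due to Aaron, Cholaquidis and Cuevas [2]. They peel a union of small balls, and prove that one peeling eventually removes everything for every closed $C^2$ manifold of dimension less than $d$. Their argument rests on the fact that Voronoi cells are long in the normal directions, which is also the basis of the poles of Amenta and Bern [3]. It does not apply to $D_k(X)$, because a long Voronoi cell can be cut out entirely by nearby points. We will see that this happens around the origin of the saddle
$$x_3=\tfrac12(x_1^2-x_2^2)(1-x_1^2-x_2^2),$$
once $k$ is somewhat larger than $n^{1/3}$.

Section 2 gives two cases in which one peeling suffices. The first is $d\ge m(m+3)/2$, where $m=\dim S$. The second is a $C^4$ support with $k\le n^{1/(8m)}$, which covers the logarithmic choice of [1]. Section 3 treats $d<m(m+3)/2$ and Hölder supports, and shows that $N_k$ is bounded up to an exponent $\gamma$. Section 4 constructs spheres showing that neither $m(m+3)/2$ nor $\gamma$ can be improved. In particular, below this dimension the rule can fail on a $C^2$ support for the very values of $k$ recommended in [1].

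Several ingredients are classical. The dimension count behind $m(m+3)/2$ is the one Kuiper used for tight immersions [10]. Describing Delaunay neighbors by inversion goes back to Brown [6]. The role of osculating empty balls in Delaunay complexes of surfaces was brought out by Attali, Boissonnat and Lieutier [4]. Friedland and Loewy [8] studied when a space of symmetric matrices contains *some* element with a multiple largest eigenvalue. Our exponent depends on spaces in which *every* nonzero element has one, and the extreme examples are the Clifford systems of [7].

### 1.2 Hypotheses and notations

We always assume the following.

- **H1:** $S$ is a compact $C^2$ submanifold of $\mathbb R^d$ without boundary, of dimension $1\le m<d$. We put $\ell=d-m$.
- **H2:** The $X_i$ are independent with law $\nu$. The density of $\nu$ with respect to the volume of $S$ lies between two positive constants.

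For $0<\alpha\le2$, we call $S$ *$\alpha$-regular* if it is $C^{2,\alpha}$ (when $\alpha\le1$) or $C^{3,\alpha-1}$ (when $\alpha>1$). Thus a $C^4$ support is $2$-regular.

The results hold for both the symmetric and the mutual neighbor graph. In degenerate position, $D(X)$ is any measurably chosen triangulation of the Delaunay subdivision. "Eventually" means almost surely for all large $n$. The positive constants $c,C$ may depend on $S$, $\nu$ and $\alpha$. If $S$ lies in a hyperplane then $N_k=1$, so we exclude this case in the proofs.

We identify a quadratic form with its symmetric operator. For $V\ne0$ and $z\neq p$, put
$$g_{p,V}(z)=\frac{2\langle V,z-p\rangle}{|z-p|^2}.$$
For $G>0$, the set $\{g_{p,V}>G\}$ is the open ball with center $p+V/G$ and with $p$ on its boundary. For $G\le0$ it is an open half-space or the exterior of a closed ball. We call all these sets *generalized balls*.

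Near $p\in S$, write $S$ as a graph $\Phi_p(\xi)=p+\xi+u_p(\xi)$ over its tangent space. For a unit normal $v$, let $A=A_{p,v}$ be the second fundamental form in direction $v$, let $\lambda$ be its largest eigenvalue, and put $Q=Q_{p,v}=\lambda I-A$. The form $Q$ is positive semidefinite and singular. Uniformly in $p$ and $v$, as $\xi\to0$,
$$g_{p,v}(\Phi_p(\xi))=A(\xi)/|\xi|^2+o(1).\tag{1}$$
If $S$ is $\alpha$-regular, Taylor's formula and $|\Phi_p(\xi)-p|^2=|\xi|^2+O(|\xi|^4)$ give
$$g_{p,v}(\Phi_p(\xi))=\lambda+\frac{H(\xi)-Q(\xi)}{|\xi|^2}+O(|\xi|^\alpha),\tag{2}$$
where $H$ is a cubic form, taken to be zero if $\alpha\le1$.

Finally, let $E(Q,\tau)=\{\zeta\in\mathbb R^m:|\zeta|\le1/2,\ Q(\zeta)\le\tau\}$. For $\tau>0$ its volume satisfies
$$|E(Q,\tau)|\asymp\prod_{q_i>0}\min\big(1,\sqrt{\tau/q_i}\big),\tag{3}$$
where the $q_i$ are the eigenvalues of $Q$.

## 2 When one peeling is enough

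This section proves two positive results. The first needs no smoothness beyond H1, and the second needs no condition on the codimension.

**Theorem 1.**

*(i) If $d\ge m(m+3)/2$, there is $c>0$ such that eventually $N_k=1$ for all $k\le cn$.*

*(ii) If $S$ is $2$-regular and $k\le n^{1/(8m)}$, then $\mathbb P(N_k=1)\to1$.*

Call $p\in X$ *enclosed* if its Voronoi cell is bounded and all the Delaunay simplices containing $p$ belong to $D_k(X)$.

**Lemma 1.** *For $j\ge1$, $N_k>j$ if and only if there is $p\in X$ such that all vertices within $j-1$ edges of $p$ in $D(X)$ are enclosed. In particular, $N_k$ is nondecreasing in $k$.*

*Proof.* Let $K$ be a subcomplex of $D(X)$. Its boundary is a subcomplex, so $P(K)$ is the subcomplex of $K$ induced on its interior vertices. A vertex is interior exactly when it is interior to the convex hull of $X$, which means that its Voronoi cell is bounded, and its whole star in $D(X)$ lies in $K$. The claim follows by induction on $j$. $\square$

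**Lemma 2.** *Let $p\in X$ and $G(V)=\max_{X\setminus\{p\}}g_{p,V}$.*

- *The Voronoi cell of $p$ is bounded if and only if $G(V)>0$ for every $V\ne0$.*
- *If $G(V)>0$, this maximum is attained at a Delaunay neighbor of $p$.*
- *Every Delaunay neighbor of $p$ attains the maximum for some $V\neq0$.*
- *The $j$ sample points closest to $p$, including $p$, are within $j-1$ edges of $p$ in $D(X)$.*

*Proof.* The cell contains the ray $p+\mathbb R_+V$ exactly when $G(V)\le0$. If $G(V)>0$, the ball $\{g_{p,V}>G(V)\}$ is empty. The sample points on its boundary are $p$ and the maximizers. They span a cell of the Delaunay subdivision, which contains an edge issuing from $p$. For the third point, take $p+V$ to be the center of an empty sphere through the edge.

Finally, let $q\ne p$. Since $g_{q,p-q}(p)=2$, some Delaunay neighbor $q'$ of $q$ has $g_{q,p-q}(q')\ge2$. This gives $|q'-p|^2\le|q-p|^2-|q'-q|^2$. So every $q\ne p$ has a neighbor strictly closer to $p$, which proves the last point. $\square$

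We use the $\varepsilon$-net theorem [9, 5]: for a class of sets of Vapnik–Chervonenkis dimension $s$ and $n\ge\max(s,8/\varepsilon)$, the probability that some member of mass greater than $\varepsilon$ contains no sample point is at most $2(2en/s)^s2^{-\varepsilon n/2}$. Generalized balls form a class of finite dimension.

**Lemma 3.** *There are constants $K,C$ and events $\Omega_n$ of probability $1-O(n^{-2})$ on which:*

- *every generalized ball of mass at least $K\ln n/n$ contains a sample point;*
- *for every $k\ge\ln n$, the $k$ nearest neighbors of each sample point lie within distance $r_k=C(k/n)^{1/m}$ of it.*

*Proof.* The first point is the net theorem. For the second we may suppose $r_k\le\operatorname{diam}S$. Given $X_i$, the number of other points within distance $r_k$ is binomial, with mean at least $24k$ if $C$ is large. It is less than $k$ with probability at most $e^{-3k}$. Sum over $i$ and $k$. $\square$

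Thus, on $\Omega_n$ and for $k\ge\ln n$, all Delaunay neighbors of an enclosed point lie within distance $r_k$. The *spread* of a symmetric matrix is the difference between its largest and smallest eigenvalues.

**Lemma 4.** *There are $c,\kappa_0>0$ such that, on $\Omega_n$, for large $n$ and $k\le cn$, every enclosed point belongs to*
$$S_0=\{p\in S:\ A_{p,v}\text{ has spread at least }\kappa_0\text{ for every unit normal }v\}.$$

*Proof.* By monotonicity take $k=\lfloor cn\rfloor$. Let $b>0$ be the minimal width of $S$, and put $\kappa_0=b/(4\operatorname{diam}^2S)$. Choose $c$ so that the error in (1) is at most $\kappa_0/2$ within distance $r_k$.

Let $p$ be enclosed. By Lemma 2 applied to $v$ and $-v$, the maximum and minimum of $g_{p,v}$ on $X\setminus\{p\}$ have opposite signs and are attained at neighbors. Hence
$$|g_{p,v}|\le\operatorname{spread}(A_{p,v})+\kappa_0\quad\text{on }X\setminus\{p\}.$$
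For large $n$ the sample is $b/4$-dense in $S$. So some $z\in X$ has $|\langle v,z-p\rangle|\ge b/4$, and then $|g_{p,v}(z)|\ge2\kappa_0$. $\square$

*Proof of Theorem 1 (i).* The traceless part of $A_{p,v}$ depends linearly on $v$ and lies in a space of dimension $m(m+1)/2-1<\ell$. It therefore vanishes for some unit normal $v$, so $S_0=\emptyset$. Apply Lemmas 1 and 4 and the Borel–Cantelli lemma. $\square$

The next lemma controls odd terms in expansions such as (2). It will serve for both the upper and the lower bounds.

**Lemma 5.** *Let $Q$ be a singular positive semidefinite form on $\mathbb R^m$, let $H$ be a form of degree $1$ or $3$, possibly zero, and let $\tau\ge0$. Put*
$$\Delta=\max_{|e|=1}\Big(|H(e)|-\frac{Q(e)}{2m}\Big)\ge0 .$$
*There is a set $Z\subset\{1/2\le|\xi|\le3/2\}$ of volume at least $2^{-m-3}|E(Q,\tau)|$ on which $H\ge0$ and*
$$\frac{60m\,H(\xi)-Q(\xi)}{|\xi|^2}\ge2\Delta-8\tau .$$

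*Proof.* Let $e$ attain the maximum, and let $E'$ be the set of $\zeta\in E=E(Q,\tau)$ with $|H(e+\zeta)|\ge\frac35|H(e)|$. Every polynomial $\varphi$ of degree at most $3$ satisfies
$$6\varphi(0)=4\varphi(\tfrac12)+4\varphi(-\tfrac12)-\varphi(1)-\varphi(-1).$$
Taking $\varphi(s)=H(e+s\zeta)$ shows that, for every $\zeta\in E$, one of $\pm\zeta,\pm\zeta/2$ lies in $E'$. Hence $|E|\le2^{m+2}|E'|$.

Let $Z$ consist of the points $\pm(e+\zeta)$, $\zeta\in E'$, at which $H\ge0$. Since $H$ is odd, $|Z|\ge|E'|/2$. On $Z$ we have
$$\frac{60mH(\xi)}{|\xi|^2}\ge16m|H(e)|=16m\Delta+8Q(e),\qquad\frac{Q(\xi)}{|\xi|^2}\le8Q(e)+8\tau.\qquad\square$$

**Lemma 6.** *Let $S$ be $\alpha$-regular. There are $c_1,C_1>0$ for which the following holds on $\Omega_n$. Let $k\ge\ln n$ and $r=r_k$, let $p$ be enclosed, let $v$ be a unit normal at $p$, and put $Q=Q_{p,v}$. Suppose that*
$$r\le c_1L,\qquad L\le c_1,\qquad L^m|E(Q,L^\alpha)|\ge C_1\ln n/n.\tag{4}$$
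*Then at least two Delaunay neighbors of $p$ lie in*
$$W(p,v,L)=\{\Phi_p(\xi):\ |\xi|\le r,\ Q(\xi)\le C_1L^\alpha r^2\}.$$

*Proof.* Put $\tau=L^\alpha$, and apply Lemma 5 to $Q$ and $rH$. Take $c_1\le1/(60m)$. By (2), there is a constant $C_0$ such that
$$g_{p,v}(\Phi_p(\xi))\le\lambda+\Delta-\frac{Q(\xi)}{2|\xi|^2}+C_0\tau\qquad\text{for }0<|\xi|\le r,\tag{5}$$
$$g_{p,v}(\Phi_p(\xi))\ge\lambda+\Delta-C_0\tau\qquad\text{for }\xi\in LZ.$$
If $C_1$ is large, $\Phi_p(LZ)$ has mass at least $K\ln n/n$.

Put $C_2=2C_0+1$, and let $w$ be a tangent vector with $|w|\le C_2\tau r$. On $\Phi_p(LZ)$ we have $|g_{p,v+w}-g_{p,v}|\le4|w|/L<\tau$, provided $c_1$ is small. So the generalized ball
$$\{g_{p,v+w}>\lambda+\Delta-(C_0+1)\tau\}$$
contains a sample point. By Lemma 2 it contains a neighbor $q=\Phi_p(\xi)$, and (5) gives
$$\frac{Q(\xi)}{2|\xi|^2}<C_2\tau+\frac{2\langle w,\xi\rangle}{|q-p|^2}.\tag{6}$$
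Hence $Q(\xi)\le6C_2\tau r^2$, so $q\in W(p,v,L)$ if $C_1\ge6C_2$.

Taking $w=0$ gives a first neighbor $q_1=\Phi_p(\xi_1)$. Now take $w=-C_2\tau\xi_1$. Since $|q_1-p|^2\le2|\xi_1|^2$, the right side of (6) is nonpositive at $q_1$. This choice therefore gives a different neighbor. $\square$

The vectors $\xi$ defining $W$ lie in a bounded multiple of $rE(Q,L^\alpha)$, so
$$\nu(W(p,v,L))\le Cr^m|E(Q,L^\alpha)|.\tag{7}$$
Since $Q$ is bounded and singular, (3) gives $|E(Q,L^\alpha)|\ge cL^{\alpha(m-1)/2}$. Thus the last condition in (4) holds for all $p,v$ when $L$ equals
$$\bar L=C_3(\ln n/n)^{2/(2m+\alpha(m-1))}\tag{8}$$
with $C_3$ large.

*Proof of Theorem 1 (ii).* By part (i) we may assume $m\ge2$, and by monotonicity $k=\lfloor n^{1/(8m)}\rfloor$. Here $\bar L=C_3(\ln n/n)^{1/(2m-1)}$, and $r=r_k=o(\bar L)$.

For $p\in S_0$, choose a unit normal $v$ measurably and put $W_\pm=W(p,\pm v,\bar L)$. The forms $Q_{p,v}$ and $Q_{p,-v}$ have common eigenvectors, and their sum is at least $\kappa_0I$. So the first is at least $\kappa_0/2$ on $j$ of these eigenvectors, for some $j$, and the second is at least $\kappa_0/2$ on the remaining $m-j$. Consequently
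$$a_+:=n\nu(W_+)\le Ck\bar L^{j},\qquad a_-:=n\nu(W_-)\le Ck\bar L^{m-j},\qquad a_0:=n\nu(W_+\cap W_-)\le Ck\bar L^m.$$

On $\Omega_n$, an enclosed point $p$ lies in $S_0$, and each of $W_+,W_-$ contains two other sample points. These two pairs share zero, one or two points. Given $X_i=p$, the probability that such pairs exist is at most
$$a_+^2a_-^2+a_+a_-a_0+a_0^2\le Ck^4\bar L^{2m}.$$
Summing over $i$ gives
$$\mathbb P(N_k>1)\le O(n^{-2})+Cn^{\frac1{2m}-\frac1{2m-1}}(\ln n)^2\to0.\qquad\square$$

## 3 How many neighbors can be used

From now on $m<d<m(m+3)/2$. Equivalently, $1\le\ell<m(m+1)/2$, which forces $m\ge2$.

Let $\mu=\mu(m,\ell)$ be the largest integer with the following property: there is an $\ell$-dimensional space of traceless symmetric $m\times m$ matrices in which the largest eigenvalue of every nonzero element has multiplicity at least $\mu$. Considering $A$ and $-A$ shows that $1\le\mu\le m/2$. Put
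$$\rho=m-\mu,\qquad\gamma=\gamma(m,d,\alpha)=\frac{\alpha\rho}{2m+\alpha\rho}.$$

**Theorem 2.** *Let $m<d<m(m+3)/2$, $0<\alpha\le2$ and $\varepsilon>0$. There is an integer $J=J(m,\alpha,\varepsilon)$ such that, for every $\alpha$-regular support, eventually $N_k\le J$ for all $k\le n^{\gamma-\varepsilon}$.*

Before the proof, we describe the exponent. Write $\mathrm{HR}(s)=8a+2^b$ when $s$ is an odd multiple of $2^{4a+b}$ with $0\le b\le3$.

**Proposition 1.** *We have $\mu(m,1)=\lfloor m/2\rfloor$. Moreover, $\mu(m,\ell)=m/2$ if and only if $m$ is even and $\ell\le1+\mathrm{HR}(m/2)$.*

*Proof.* For $\ell=1$, use a diagonal matrix with $\lfloor m/2\rfloor$ entries equal to $1$, as many equal to $-1$, and possibly one zero.

A nonzero traceless matrix $A$ and its opposite both have top multiplicity at least $m/2$ exactly when $A^2$ is scalar. In a space of such matrices, take a basis $P_0,\dots,P_{\ell-1}$ that is orthonormal for $\operatorname{tr}(AB)/m$. Polarization gives $P_iP_j+P_jP_i=2\delta_{ij}I$. In an eigenbasis of $P_0$,
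$$P_0=\begin{pmatrix}I&0\\0&-I\end{pmatrix},\qquad P_i=\begin{pmatrix}0&R_i\\R_i^T&0\end{pmatrix}\quad(i\ge1),$$
and $\sum x_iR_i$ is orthogonal for every unit $x\in\mathbb R^{\ell-1}$. Conversely, such matrices $R_i$ define a suitable space. By the Hurwitz–Radon theorem [11], they exist in order $m/2$ if and only if $\ell-1\le\mathrm{HR}(m/2)$. $\square$

For smooth supports ($\alpha=2$) we get $\gamma=\rho/(m+\rho)\in[1/3,1/2)$, with $\gamma=1/3$ exactly in the Hurwitz–Radon range. The first values are as follows.

| $m$ | exponent $\gamma$ | Theorem 1 (i) applies for |
|---|---|---|
| 2 | $1/3$ for $d=3,4$ | $d\ge5$ |
| 3 | $2/5$ for $4\le d\le8$ | $d\ge9$ |
| 4 | $1/3$ for $5\le d\le7$; $3/7$ for $8\le d\le13$ | $d\ge14$ |

We turn to the proof of Theorem 2. We may assume $\varepsilon<\gamma$ and $k=\lfloor n^{\gamma-\varepsilon}\rfloor$. Put $r=r_k$ and $h=2r_{\lceil\ln n\rceil}$.

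**Lemma 7.** *There is $\delta=\delta(m,\alpha)>0$ such that the following holds for large $n$. For each $z\in S_0$, one can assign a deterministic set $W_p$ to each $p\in\mathcal B_z:=\{p\in S:|p-z|\le h\}$ so that:*

- *on $\Omega_n$, if $p\in\mathcal B_z$ is enclosed, then $W_p$ contains another sample point;*
- *$n\nu(W_p)\le Cn^{-\varepsilon}\ln n$ for every $p\in\mathcal B_z$;*
- *$n\nu\{p\in\mathcal B_z:q\in W_p\}\le Cn^{-\delta}\ln n$ for every $q\in S$.*

*Proof.* For $z\in S_0$, the traceless parts of the $A_{z,v}$ form an $\ell$-dimensional space. By the definition of $\mu$, some $Q_{z,v}$ has rank at least $\rho$. The maximum over unit $v$ of the $\rho$-th largest eigenvalue of $Q_{z,v}$ is thus positive. It is continuous on the compact set $S_0$, so it is at least some $\kappa_1>0$. Let $v_z$ attain it.

For $p\in\mathcal B_z$, let $v_p$ be the normalized projection of $v_z$ on the normal space at $p$. Regard $Q_p=Q_{p,v_p}$ as an operator on $\mathbb R^d$ that vanishes on that normal space. Regularity gives
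$$\|Q_p-Q_z\|\le Ch^{\min(\alpha,1)}\le C\bar L^{\alpha/2}.\tag{9}$$
In particular, $Q_p$ has $\rho$ eigenvalues at least $\kappa_1/2$, and $|E(Q_p,L^\alpha)|\le CL^{\alpha\rho/2}$ by (3).

Let $L_p\le\bar L$ give equality in the last condition of (4), and put $W_p=W(p,v_p,L_p)$. Then $L_p\ge c\,n^{-2/(2m+\alpha\rho)}$. Equivalently $nL_p^m\ge cn^\gamma$, so $(r/L_p)^m\le Cn^{-\varepsilon}$. Lemma 6 now gives the first point. By (7),
$$n\nu(W_p)\le C(r/L_p)^m\ln n,$$
which gives the second.

Let $q=\Phi_p(\xi)\in W_p$. Then $|Q_p\xi|^2\le\|Q_p\|\,Q_p(\xi)\le C\bar L^\alpha r^2$. Since $Q_p$ sends $q-p$ to $Q_p\xi$, (9) shows that $Q_z$ sends $q-p$ to a vector of length at most $C\bar L^{\alpha/2}r$. Let $e$ be a unit eigenvector of $Q_z$ with eigenvalue at least $\kappa_1$. It is tangent at $z$, and
$$|\langle e,q-p\rangle|\le C\bar L^{1+\alpha/2}\le Cn^{-\delta}h .$$
The last inequality holds for some $\delta>0$ by (8), because $(2+\alpha)/(2m+\alpha(m-1))>1/m$. For fixed $q$, this confines $p$ to a slab of $\mathcal B_z$ of mass at most $Cn^{-\delta}h^m$. $\square$

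*Proof of Theorem 2.* Choose an integer $J_0$ with $J_0\min(\varepsilon,\delta)>4$, and put $J=2J_0^2$. Fix an $h/2$-net of $S_0$ with $O(n)$ points.

Suppose that $\Omega_n$ holds and $N_k>J$. By Lemmas 1 and 2, there is a sample point whose $J$ closest sample points, itself included, are enclosed. By Lemmas 3 and 4, for large $n$ these points lie in $\mathcal B_z$ for some $z$ of the net. Draw an arrow from each such point $p$ to another sample point in $W_p$.

Either some point receives $J_0$ arrows, or there are $J_0$ arrows with pairwise disjoint endpoints. Indeed, if no point receives $J_0$ arrows, each arrow meets fewer than $2J_0$ arrows, and a greedy choice succeeds.

For fixed $z$, Lemma 7 bounds the expected numbers of these two configurations by
$$n\,(Cn^{-\delta}\ln n)^{J_0}\qquad\text{and}\qquad\big(n\nu(\mathcal B_z)\cdot Cn^{-\varepsilon}\ln n\big)^{J_0}.$$
Since $n\nu(\mathcal B_z)\le C\ln n$, summing over the net gives $\mathbb P(N_k>J)=O(n^{-2})$. The Borel–Cantelli lemma concludes the proof. $\square$

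## 4 Supports that resist peeling

We now show that the dimension in Theorem 1 (i) and the exponent in Theorem 2 are both optimal. The samples in this section are uniform on their supports.

**Theorem 3.** *Let $m<d<m(m+3)/2$.*

*(i) Let $0<\alpha\le2$ and $k_n^\dagger=n^\gamma(\ln n)^{1-\gamma}$. There are an $\alpha$-regular embedded $m$-sphere, of class $C^\infty$ if $\alpha=2$, and constants $c,C>0$ such that, for every sequence $k_n\ge Ck_n^\dagger$, eventually*
$$N_{k_n}\ge c\ln(k_n/k_n^\dagger).$$

*(ii) For every sequence $k_n\to\infty$, there is a $C^2$ embedded $m$-sphere on which $N_{k_n}\to\infty$ almost surely along a deterministic subsequence.*

The idea is to make every maximal empty ball at one point osculate the support there, in as many directions as possible, and touch it nowhere else.

Fix a space $\{A_v:v\in\mathbb R^\ell\}$ attaining $\mu(m,\ell)$, with $v\mapsto A_v$ linear and injective. Define the quadratic map $\phi:\mathbb R^m\to\mathbb R^\ell$ by $2\langle v,\phi(x)\rangle=A_v(x)$, scaled so that $|\phi(x)|\le|x|^2$. Let $\lambda=\lambda(v)$ be the largest eigenvalue of $A_v$, and put $Q=\lambda I-A_v$. Since $A_v$ is traceless,
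$$\lambda\asymp|v|,\qquad\|A_v\|\le m\lambda,\qquad0\le Q\le m\lambda I,\qquad\operatorname{rank}Q\le\rho.\tag{10}$$

A *profile* is a continuous nondecreasing function $\omega:[0,\infty)\to[0,1]$ with $\omega(0)=0$ and $\omega=1$ on $[1,\infty)$. Put
$$\hat x=\big(x,\ (1-\omega(|x|))\phi(x)\big),\qquad U_t=\{\hat x:|x|\le t\}.$$
Take a smooth $m$-sphere in $\mathbb R^d$ whose intersection with the ball of radius $R>2$ about the origin is the flat disc in $\mathbb R^m\times\{0\}$. Replace the unit disc by $U_1$, and call the resulting sphere $S_\omega$. The constant $R$ is fixed in the next lemma.

**Lemma 8.** *There are constants $R,K_0,c_2$, depending only on $\phi$, with the following property. Suppose that*
$$\Lambda\ge60m+1,\quad\Lambda t\le1,\quad\max(t^2,\omega(2t))\le\tau,\quad\omega(\Lambda t)\ge K_0\tau.\tag{11}$$
*Suppose also that $X\subset S_\omega$ meets every open ball $\mathcal B$ for which*
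$$|\{x:|x|\le2t,\ \hat x\in\mathcal B\}|\ge c_2t^m\tau^{\rho/2}.\tag{12}$$
*Then every $p\in X\cap U_{t/2}$ has a bounded Voronoi cell, and all its Delaunay neighbors lie in $U_{\Lambda t}$.*

*Proof.* Constants in this proof depend only on $\phi$. Note that $\tau\le1/K_0$, so $\tau$ is as small as we wish. Write $p=\hat y$, let $V=(w,v)$ be a unit vector, and put $g=g_{p,V}$. By Lemma 2, it suffices to show that the maximum of $g$ on $X\setminus\{p\}$ is positive and is attained only in $U_{\Lambda t}$.

Put $w'=w+A_vy$ and $\omega_x=\omega(|x|)$. Expanding $A_v(x)$ around $y$ gives
$$2\langle V,\hat x-p\rangle=2\langle w',x-y\rangle+(1-\omega_x)A_v(x-y)+\mathcal R,\tag{13}$$
where
$$\mathcal R=-2\omega_x\langle A_vy,x-y\rangle+(\omega_y-\omega_x)A_v(y).$$
Apply Lemma 5 to $Q$ and the linear form $H(\xi)=2\langle w',\xi\rangle/(60mt)$, with $\lambda\tau$ in place of $\tau$. By (10) and (3), $|Z|\ge c_2\tau^{\rho/2}$ for some $c_2>0$. This also holds for $v=0$, when $Q=0$.

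Testing $\Delta$ in the direction of $w'$ gives $\Delta\ge|w'|-\lambda/2$. Since $1=|V|\le|w'|+C\lambda$, we obtain
$$\lambda+\Delta\ge c.\tag{14}$$

**First step: near points.** Let $x=y+t\xi$ with $\xi\in Z$. Then $|x|\le2t$, so $\omega_x,\omega_y\le\tau$ and $|\mathcal R|\le C\lambda\tau t^2$. By (13) and Lemma 5,
$$\frac{2\langle V,\hat x-p\rangle}{|x-y|^2}\ge\lambda+2\Delta-C\lambda\tau .$$
Also $|\hat x-p|^2\le(1+Ct^2)|x-y|^2$ and $t^2\le\tau$. Hence, for $\tau$ small,
$$g(\hat x)\ge G_1:=\lambda+\tfrac32\Delta-C_4\lambda\tau .$$
By (14), $G_1\ge c_3$ for a constant $c_3>0$.

**Second step: far points.** Let $\Lambda t<|x|<R$, and write $x-y=se$ with $|e|=1$. Then $s\ge60mt$, so
$$\frac{2\langle w',e\rangle}{s}\le|H(e)|,\qquad|\mathcal R|\le m\lambda\omega_x(ts+t^2)\le\tfrac14\lambda\omega_xs^2 .$$
Since $Q\le m\lambda I$, we also have $(1-\omega_x)Q(e)+\lambda\omega_x/2\ge Q(e)/(2m)$. Therefore (13) gives
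$$\begin{aligned}\frac{2\langle V,\hat x-p\rangle}{s^2}&\le|H(e)|+(1-\omega_x)(\lambda-Q(e))+\tfrac14\lambda\omega_x\\&\le\lambda+\Delta-\tfrac14\lambda\omega_x\\&\le G_2:=\lambda+\Delta-\tfrac14K_0\lambda\tau .\end{aligned}$$
As $|\hat x-p|\ge s$, it follows that $g(\hat x)\le\max(G_2,0)$. If $K_0>4C_4$, then $G_2<G_1$ by (14).

The remaining points $z$ of $S_\omega\setminus U_{\Lambda t}$ have $|z|\ge R$. At these points $g(z)\le2/(R-1)<c_3$, once $R$ is large.

**Conclusion.** Choose $G$ strictly between $\max(G_2,2/(R-1))$ and $G_1$. The ball $\{g>G\}$ misses $S_\omega\setminus U_{\Lambda t}$. By the first step it satisfies (12), so it contains a sample point. $\square$

**Corollary 1.** *Let $t_i=(2\Lambda)^it_0$. Suppose that the hypotheses of Lemma 8 hold at $t_0,\dots,t_{j-1}$, each with its own $\tau$. Suppose also that $U_{t_0/2}$ contains a sample point, and that at most $k$ sample points have norm at most $3t_j$. Then $N_k>j$.*

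*Proof.* Points of $U_{t_j/2}$ have norm at most $t_j$, so any two sample points there are mutual $k$-nearest neighbors. For $i<j$, a sample point in $U_{t_i/2}$ has a bounded cell, and all its Delaunay neighbors lie in $U_{t_{i+1}/2}$. It is therefore enclosed. Apply Lemma 1 to a sample point of $U_{t_0/2}$. $\square$

*Proof of Theorem 3 (i).* Choose $\omega$ smooth on $(0,\infty)$ and equal to $s^\alpha$ near zero. The map $|x|^\alpha\phi(x)$ is homogeneous of degree $2+\alpha$ and smooth away from zero. So $S_\omega$ is $\alpha$-regular, and it is $C^\infty$ when $\alpha=2$.

For small $t$, (11) holds with $\tau=(2t)^\alpha$ and $\Lambda=\max(60m+1,2K_0^{1/\alpha})$. Put
$$t_0=C(\ln n/n)^{2/(2m+\alpha\rho)}$$
with $C$ large. On $\Omega_n$, the sample meets $U_{t_0/2}$, and it meets every ball satisfying (12) at a scale $t\ge t_0$. Note that $nt_0^m\asymp k_n^\dagger$.

Since $\gamma<1/2$, monotonicity lets us assume $k_n\le\sqrt n$, at the cost of changing $c$. Let $j$ be the largest integer such that $n\nu\{|z|\le3t_j\}\le k_n/2$. Then $t_j\to0$ and $j\ge c\ln(k_n/k_n^\dagger)$. By Chernoff's inequality, this ball contains more than $k_n$ sample points with probability at most $e^{-k_n/6}$. Apply Corollary 1 and the Borel–Cantelli lemma. $\square$

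*Proof of Theorem 3 (ii).* We may assume $k_n\le\ln n$ for large $n$. Put $\Lambda=\max(60m+1,\sqrt{8K_0})$ and $\theta_i=(2\Lambda)^{-i-1}$. Choose positive numbers $\delta_i$, $i\ge1$, with sum $1$ and with $\sum_{i'>i}\delta_{i'}\le\delta_i\theta_i^2$. Let $\psi$ be a smooth profile equal to $s^2$ on $[0,1/2]$. For a decreasing sequence $a_i\le\sqrt{\delta_1}$, to be chosen below, set
$$\omega(s)=\sum_{i\ge1}\delta_i\,\psi(s/a_i).$$
By scaling, the maps $\psi(|x|/a)\phi(x)$ are bounded in $C^2$ on compact sets, uniformly in $a\le1$. Thus $S_\omega$ is $C^2$. Moreover, the mass of a subset of $U_1$ is comparable to the volume of its projection on $\mathbb R^m$, with constants independent of the $a_i$.

Put $\beta_i=\sum_{i'\le i}\delta_{i'}/a_{i'}^2$, so that $\beta_i\ge\max(1,\delta_i/a_i^2)$. The bound on the tails gives
$$\beta_is^2\le\omega(s)\le2\beta_is^2\qquad\text{for }\theta_ia_i\le s\le a_i/2 .$$
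Take $t_0=\theta_ia_i$. Then (11) holds at each $t\in\{t_0,\dots,t_{i-1}\}$, with $\tau=8\beta_it^2\ge8\delta_i\theta_i^2$.

Consequently, every ball satisfying (12) at one of these scales has conditional mass at least $\eta_i$ given $U_{a_i}$. Here $\eta_i>0$ does not depend on the sequence $(a_i)$. After decreasing $\eta_i$, the same holds for the ball $\{|z|<t_0/2\}$.

We now choose integers $n_i$ inductively and set $a_i=c(k_{n_i}/n_i)^{1/m}$. For a small fixed $c$, the expected number of sample points in $U_{a_i}$ lies between $c'k_{n_i}$ and $k_{n_i}/2$. As $n_i\to\infty$, the actual number tends to infinity in probability, and it is at most $k_{n_i}$ with probability tending to one. Conditionally on this number, the net theorem applies to the points in $U_{a_i}$ with the fixed parameter $\eta_i/2$. All these estimates are uniform in the later choices.

We can thus take $n_i$ so large that $a_i\le\sqrt{\delta_1}$, the sequence $(a_i)$ keeps decreasing, and the hypotheses of Corollary 1 hold for $j=i$ with probability at least $1-2^{-i}$. Here we use $3t_i\le a_i$. By the Borel–Cantelli lemma, almost surely $N_{k_{n_i}}>i$ for all large $i$. $\square$

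## 5 Conclusion and further works

With the logarithmic number of neighbors of [1], one peeling recognizes every closed $C^2$ support of dimension $m$ in $\mathbb R^d$ if and only if $d\ge m(m+3)/2$. Below this dimension, smoothness decides the outcome. One peeling suffices with probability tending to one for $C^4$ supports, and a bounded number suffices for $C^{2,\alpha}$ supports. No fixed number suffices for all $C^2$ supports. For polynomial $k$, the number of peelings stays bounded on all $\alpha$-regular supports below the exponent $\alpha\rho/(2m+\alpha\rho)$, and not above it.

Three questions remain.

- The exponent $1/(8m)$ in Theorem 1 (ii) is not claimed to be sharp. We have located the threshold for a bounded number of peelings, but not the threshold for exactly one.
- Theorems 2 and 3 match for every pair $m<d<m(m+3)/2$, but we have no closed formula for $\mu(m,\ell)$ in general. Proposition 1 determines it for hypersurfaces, for $m\le4$, and in the Hurwitz–Radon range.
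- Supports with boundary and noisy observations are not covered.
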